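\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\se}{\theta}
\newcommand{\vse}{\vartheta}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\lm}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\vep}{\varepsilon}
\newcommand{\Hy}{\mathscr{H}}
\newcommand{\Te}{\mathscr{T}}
\newcommand{\La}{\mathscr{L}}
\newcommand{\Ac}{\mathscr{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf Optimality of Consecutive Sequential Probability Ratio Tests with Moving Thresholds in Exponential Families at Small, Comparable Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the form of optimal sequential tests of any finite number of ordered composite hypotheses. The hypotheses concern a natural parameter of an exponential family with a compact parameter range, and they are separated by indifference zones. The prescribed risks are small and comparable: they lie between $\de^{1+\ga}$ and $\de$, where $\ga>0$ depends on the model. In a one-parameter family, fix any weight of full support for averaging the expected sample number. For small $\de$, every test that exactly minimizes the average is a consecutive sequential probability ratio test with time-dependent thresholds, and it attains the prescribed risks precisely at the edges of the indifference zones. Moreover, every test meeting the risk requirements can be replaced by a consecutive one that needs at most $\de^\ga$ more observations on average, at all parameter values simultaneously. This second result allows nuisance parameters, with thresholds depending on their sufficient statistics. Both results fail for risks of very different orders.
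\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d.\ observations in $\R\times\R^r$ from a minimal exponential family with density
\[
\exp\{\se x+\nu\cdot y-\psi(\se,\nu)\}
\]
with respect to a $\sigma$-finite measure. The parameter of interest is $\se$, and $\nu$ is a nuisance parameter. The one-parameter case is $r=0$. We assume that $\om=(\se,\nu)$ ranges over a compact box $\Om=\Theta\times V$ in the interior of the natural parameter space, where $\Theta=[\se_-,\se_+]$. Given $m\ge2$ and points
\[
\se_-=\se_0''\le\se_1'<\se_1''\le\se_2'<\se_2''\le\cdots\le\se_{m-1}'<\se_{m-1}''\le\se_m'=\se_+,
\]
we wish to decide among the hypotheses $\Hy_i:\se\in\varTheta_i=[\se_i'',\se_{i+1}']$, $0\le i<m$, subject to
\begin{equation}\label{req}
\Pr\{\text{Reject }\Hy_i\mid\om\}\le\de_i\qquad\text{for all }\om\in\Om_i=\varTheta_i\times V,\quad 0\le i<m.
\end{equation}
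The intervals $(\se_i',\se_i'')$, $0<i<m$, are the indifference zones, and we call their endpoints the \emph{edges}. A set $\varTheta_i$ may be a single point, so simple hypotheses are included.

Sobel and Wald \cite{SobelWald} approached this problem for three hypotheses by combining two sequential probability ratio tests (SPRTs), and Armitage \cite{Armitage} compared all pairs of hypotheses. Chen \cite{Chen} introduced the \emph{consecutive} SPRT, or CSPRT. It monitors one probability ratio for each indifference zone, and stops when all the ratios point to the same hypothesis. Chen proved that it satisfies (\ref{req}) when the likelihood is unimodal. His results concern risk and termination. They leave open whether anything is lost by building a test out of $m-1$ threshold comparisons.

For two hypotheses the corresponding question has classical answers. The SPRT is optimal under the two hypotheses \cite{WW}. If the expected sample number at an intermediate parameter value matters, its thresholds must be allowed to vary with time \cite{KW,Lorden80}. Tests with such thresholds are essentially complete for one-sided problems with a sampling cost \cite{Sobel,DeGroot,BCS}; see also \cite{EW}. For many ordered decisions and a fixed sample size, the answer is the theorem of Karlin and Rubin \cite{KR}.

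For sequential tests of many hypotheses, the results known to us are of three kinds.
(i) Optimal tests can be described by Lagrange multipliers and backward induction, and their acceptance regions are convex sets of posterior distributions \cite{ABG,Novikov}. This does not produce thresholds. The posteriors attainable at a given time lie on a curve, which can enter and leave a convex set many times.
(ii) Many tests are asymptotically optimal \cite{Schwarz,Lai,BV,Tart}, up to $o(1)$ observations in the case of simple hypotheses \cite{Lorden77}. Such results do not identify the form of the optimum at any positive risk.
(iii) Special Bayes problems have been analyzed. Zhitlukhin and Shiryaev \cite{ZS} treat three values of a Brownian drift. Brown and Greenshtein \cite{BG} prove a monotonicity property of two-sided tests in certain families, and they also give a normal counterexample, which shows that the one-sided theory does not simply carry over.

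We show that the consecutive form is the optimal one, provided that the thresholds may move and that the risks satisfy
\begin{equation}\label{small}
\de:=\max_i\de_i\le\de_*,\qquad \min_i\de_i\ge\de^{1+\ga}.
\end{equation}
Here $\ga$ and $\de_*$ are positive constants that depend only on the \emph{model}, that is, on the family, the box $\Om$ and the edges. Any risks that tend to zero in fixed proportions eventually satisfy (\ref{small}). Under (\ref{small}) we prove two statements.
\begin{itemize}
\item Let $r=0$, and average the expected sample number with a weight that gives mass at least $\de^\ga$ to each interval of length $\ga$. Then every test that minimizes the average subject to (\ref{req}) is consecutive (Theorem \ref{exact}). There is no remainder term.
\item For any $r$, every test satisfying (\ref{req}) is dominated by a consecutive one, up to $\de^\ga$ observations, on the whole of $\Om$ (Theorem \ref{dom}). For comparison, the expected sample numbers themselves are at least of order $\ln(1/\de)$.
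\end{itemize}

Section \ref{secdef} defines the tests, and Section \ref{secstr} gives the structure theorem on which the rest depends. Section \ref{secopt} contains the two statements above and shows that some comparability of the risks is necessary. Section \ref{seccont} treats Brownian motions and Poisson processes, and Section \ref{secend} concludes. The proofs are collected in the appendices.

We use the following notation. Put $S_n=\sum_{k\le n}X_k$ and $Z_n=\sum_{k\le n}Y_k$. A test $T$ consists of an almost surely finite stopping time $N\ge1$ and a terminal decision, both possibly randomized. We write $A_T(\om)=\E[N\mid\om]$. For $\om\in\Om_i$ we write $R_T(\om)=\Pr\{\text{Reject }\Hy_i\mid\om\}$ and $\Delta(\om)=\de_i$. Thus (\ref{req}) says that $R_T\le\Delta$ on $\Om_*=\bigcup_i\Om_i$, and $\Te$ denotes the class of all tests with this property. When $r=0$, the set $V$ is a single point, and
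$K(\vse,\se)=\psi(\se)-\psi(\vse)-(\se-\vse)\psi'(\vse)$
is the Kullback--Leibler number.

\section{Consecutive Tests with Moving Thresholds}\label{secdef}

For $0<i<m$ and $n\ge1$, let $l_{i,n}\le u_{i,n}$ be thresholds. They are constants if $r=0$, and measurable functions of $Z_n$ otherwise. We call a test \emph{consecutive} if, for some such thresholds, it almost surely obeys the following rule.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\it
Stop and accept $\Hy_j$ at the first time $n$ at which, for some $j\in\{0,\ldots,m-1\}$,
\[
S_n\ge u_{i,n}\ \text{ for }0<i\le j\qquad\text{and}\qquad S_n\le l_{i,n}\ \text{ for }j<i<m.
\]
Ties may be resolved either way: acceptance of $\Hy_j$ is permitted only if these inequalities hold, and is compulsory if they all hold strictly.}}
\end{center}

For any fixed $\nu$, the probability ratio $\Upsilon_{i,n}$ of $\se_i''$ against $\se_i'$ is an increasing function of $S_n$. The inequalities can therefore be written as $\Upsilon_{i,n}\ge1/\alpha_{i,n}$ and $\Upsilon_{i,n}\le\beta_{i,n}$ with positive $\alpha_{i,n},\beta_{i,n}$. The CSPRT of \cite{Chen} is the case in which $r=0$ and these numbers do not depend on $n$. For $m=2$ and $r=0$ one obtains the generalized SPRTs of \cite{KW}. For $r>0$ the thresholds depend on the sufficient statistic for the nuisance parameter, as in the classical conditional tests. An example is the comparison of two Bernoulli populations sampled in pairs, where $\se$ is the log odds ratio and $Z_n$ is the total number of successes.

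\section{A Structure Theorem for Weighted Risks}\label{secstr}

For finite measures $\mu$ on $\Om$ and $\lm$ on $\Om_*$, define
\[
\La(T)=\int A_T\,d\mu+\int R_T\,d\lm .
\]
In our applications $\lm$ is an unknown Lagrange multiplier, so we can assume no pointwise relation between the two measures. Crude bounds on their masses turn out to be enough.

\begin{theorem}\label{str}
There are positive constants $\vep,C_0,L_0$ and a finite set $G\subseteq V$, depending only on the model, with the following property. Let $L\ge L_0$. Suppose that, for every $\nu\in G$, every interval $J\subseteq\Theta$ of length $\vep$, and every edge $\xi$,
\begin{align}
\mu(\Om)&\le2, & \mu(J\times\{\nu\})&\ge e^{-\vep L},\label{thick}\\
\lm(\Om_*)&\le e^{(1+\vep)L}, & \lm([\xi-\vep,\xi+\vep]\times\{\nu\})&\ge e^{(1-\vep)L}.\label{bal}
\end{align}
Then $\La$ attains its minimum over all tests. Every minimizer is consecutive and stops by time $H=\lceil C_0L\rceil$.
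\end{theorem}

The proof is in Appendix \ref{appstr}. Its idea is as follows. Fix a time and a way of continuing, and regard the gain from continuing, as against accepting $\Hy_j$ at once, as a function of $s=S_n$. This function is the Laplace transform of a signed measure in $\se$. Suppose that the measure were negative between the neighboring edges $a=\se_j'$ and $b=\se_{j+1}''$, and positive elsewhere. Then the operator $(d/ds-a)(d/ds-b)$ would make the gain positive, and a maximum principle would show that the acceptance set is an interval. This is the classical argument behind the Descartes--Laguerre rule of signs. The sign pattern fails, because observations must also be paid for when $\se\notin[a,b]$. We show, however, that between two acceptance points the likelihood falls steeply at $a$ and $b$. The terms of the wrong sign are then outweighed, and the maximum principle gives an exact conclusion.

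Theorem \ref{str} contains a result on Bayes tests. Let $r=0$, let each observation cost $c$, and let the rejection of a true hypothesis cost $1$. Suppose that the prior $\pi$ has support $\Theta$, and that every edge belongs to the support of its restriction to $\Om_*$. Take $L=\ln(1/c)$, $\mu=\pi$, and $\lm=\pi/c$ on $\Om_*$. It follows that for all sufficiently small $c$ every Bayes test is consecutive.

\section{Optimality of Consecutive Tests}\label{secopt}

The constants $\ga$ and $\de_*$ in (\ref{small}) can be chosen so that Theorems \ref{exact}, \ref{dom} and \ref{cont} below all hold. In these theorems, $H=\lceil C_0\ln(1/\de)\rceil$.

\subsection{Exact Optimality}

\begin{theorem}\label{exact}
Let $r=0$ and assume (\ref{small}). Let $\mu$ be a probability measure on $\Theta$ that gives mass at least $\de^\ga$ to every subinterval of length $\ga$. Then $\int A_T\,d\mu$ attains its minimum over $\Te$, and every minimizer $T$ has the following properties.

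(I) $T$ is consecutive and stops by time $H$.

(II) For $\se\in\varTheta_i$, the probability of rejecting $\Hy_i$ equals $\de_i$ if $\se$ is an edge, and is less than $\de_i$ otherwise. The test $T$ remains optimal if (\ref{req}) is imposed only at the edges.

(III) For $0<j<m$, the probability of accepting one of $\Hy_j,\ldots,\Hy_{m-1}$ is increasing in $\se$ on $[\se_-,\se_j']$ and on $[\se_j'',\se_+]$.

(IV) If the distribution of $X_1$ has no atoms, then $T$ is nonrandomized and is the only minimizer, up to null sets.
\end{theorem}

This is proved in Appendix \ref{appexact}. A fixed $\mu$ with support $\Theta$ satisfies the assumption for all small $\de$. The proof shows that $T$ minimizes $\La$ for a measure $\lm$ carried by the edges. Its thresholds are therefore determined, through backward induction over $H$ steps, by at most $2m-2$ positive numbers.

\subsection{Domination at All Parameter Values}

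The next result involves no weight, and it allows nuisance parameters.

\begin{theorem}\label{dom}
Let $r\ge0$ and assume (\ref{small}). For every $T\in\Te$ there is a consecutive test $T'\in\Te$ that stops by time $H$ and satisfies
\[
A_{T'}(\om)\le A_T(\om)+\de^\ga\qquad\text{for all }\om\in\Om .
\]
\end{theorem}

Appendix \ref{appdom} gives the proof. The inequality holds in the indifference zones as well. In particular, under (\ref{small}), consecutive tests come within $\de^\ga$ of $\inf_{T\in\Te}\sup_\om A_T(\om)$, the value of the Kiefer--Weiss problem for $m$ hypotheses.

\subsection{Risks of Different Orders}

The second condition in (\ref{small}) cannot be omitted from either theorem. Without it, consecutive tests can lose an arbitrarily large factor.

\begin{theorem}\label{neg}
Let $r=0$, $m\ge3$ and $\se^*\in(\se_2',\se_2'')$. There are constants $c,C>0$, depending only on the model and $\se^*$, with the following property. Fix $\rho\ge1$, and let $\de_0=\de^\rho$ and $\de_1=\cdots=\de_{m-1}=\de$. For all sufficiently small $\de$, some $T\in\Te$ has $A_T(\se^*)\le C\ln(1/\de)$, whereas every consecutive $T'\in\Te$ has $A_{T'}(\se^*)\ge c\rho\ln(1/\de)$.
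\end{theorem}

The proof is in Appendix \ref{appneg}. The faster test accepts $\Hy_0$ when the data point to the middle of the second indifference zone, where (\ref{req}) imposes nothing. It never takes more than a constant times $\rho\ln(1/\de)$ observations. Hence, for large $\rho$, it also beats all consecutive tests for a weight of full support that puts enough of its mass on $\se^*$.

\section{Processes Observed in Continuous Time}\label{seccont}

Let $(S_t)_{t\ge0}$ be a Brownian motion with drift $\se$ and unit variance, or a Poisson process with rate $e^\se$. These are the two continuous-time models of \cite{Chen}. The likelihood at time $t$ is $\exp\{\se S_t-t\psi(\se)\}$, with $\psi(\se)=\se^2/2$ and $\psi(\se)=e^\se-1$ respectively. A test may now stop at any time $N\ge0$.

\begin{theorem}\label{cont}
For either process, assume (\ref{small}), and let $T$ be any test satisfying (\ref{req}). There is a consecutive test $T'$, with finitely many equally spaced inspection times in $(0,H]$, that satisfies (\ref{req}) and has $A_{T'}(\se)\le A_T(\se)+\de^\ga$ for all $\se\in\Theta$.
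\end{theorem}

This is proved together with Theorem \ref{dom} in Appendix \ref{appdom}.

\section{Conclusion}\label{secend}

For ordered hypotheses in an exponential family with a compact parameter range, and for small, comparable risks, it is enough to use one pair of moving thresholds for each indifference zone. In one-parameter families this is the exact form of the tests that minimize a sufficiently spread average of the expected sample number. In general, it costs at most $\de^\ga$ observations at any parameter value.

We have not tried to make $\ga$ and $\de_*$ numerically useful. We do not know whether the term $\de^\ga$ in Theorem \ref{dom} can be removed, or whether equal risks need to be small. The proofs use the sufficiency of $(S_n,Z_n)$, so they do not cover all the unimodal families of \cite{Chen}.

\appendix

\section{Proof of Theorem \ref{str}}\label{appstr}

To cover Section \ref{seccont} as well, we let the time $n$ run over $\tau,2\tau,\ldots$, where $1/\tau$ is an integer and $\tau\ge e^{-\vep L}$. In discrete time $\tau=1$. Let $\Te_H$ be the class of all tests with $\tau\le N\le H$, whether or not they satisfy (\ref{req}).

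\subsection{Notation and Constants}

At a state $(n,s,y)$, with arbitrary $s\in\R$ and $y\in\R^r$, define the likelihood and the profile log-likelihood by
\[
h(\om)=\exp\{\se s+\nu\cdot y-n\psi(\om)\},\qquad p(\se)=\max_{\nu\in V}\ln h(\se,\nu).
\]
Choose $\kappa>0$ so that the eigenvalues of the Hessian of $\psi$ on $\Om$ lie in $[\kappa,1/\kappa]$. The function $p(\se)+\kappa n\se^2/2$ is concave, being a partial maximum of a jointly concave function. The function $p(\se)+n\se^2/(2\kappa)$ is convex, being a maximum of convex functions. Hence $p$ is differentiable, one-sidedly at $\se_\pm$, and
\begin{equation}\label{curv}
\kappa n(\vse-\se)\le p'(\se)-p'(\vse)\le n(\vse-\se)/\kappa\qquad\text{for }\se<\vse.
\end{equation}
Note that $p'(\se)-s$ does not depend on $s$. Let $\widehat\se$ be the maximizer of $p$ on $\Theta$.

Let $G\subseteq V$ be a product grid of mesh at most $\vep\le1$ that includes both ends of each side of $V$.

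\begin{lemma}\label{grid}
There is a constant $C_1$, not depending on $\vep$, such that at every state, for every interval $J\subseteq\Theta$ of length at most $\vep$, some $\nu\in G$ satisfies
$\ln h(\se,\nu)\ge p(\se)-C_1\vep n$ for all $\se\in J$.
\end{lemma}

\begin{proof}
Fix $\vse\in J$, let $\nu^*$ maximize $h(\vse,\cdot)$, and let $\nu$ be a nearest grid point. Only coordinates of $\nu^*$ that are interior to their ranges are changed, and in those coordinates the partial derivatives of $\ln h(\vse,\cdot)$ vanish at $\nu^*$. Thus $\ln h(\vse,\nu)\ge p(\vse)-nr\vep^2/(2\kappa)$. Both $\ln h(\se,\nu)-\se s$ and $p(\se)-\se s$ are Lipschitz in $\se$ with constant $n\max_\Om|\partial\psi/\partial\se|$, and the claim follows.
\end{proof}

Let $w$ be the least width of an indifference zone, and put
\begin{gather*}
D=\se_+-\se_-,\qquad \sigma=\frac1{4D},\qquad C_0=\frac{256}{\kappa w^2},\qquad C_2=1+C_1(C_0+1),\\
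d=\min\Big\{\frac w2,\frac{\kappa}{8D(C_0+1)}\Big\}.
\end{gather*}
Fix $\vep\in(0,1/4)$, smaller than the length of each $\varTheta_i$ that is not a point, such that
\begin{equation}\label{eps}
\vep\le d/2,\qquad C_1\vep\le\kappa w^2/64,\qquad (C_2+1)\vep\le\sigma d/4 .
\end{equation}
The last inequality implies $C_2\vep\le1/4$ and $(C_2+1)\vep<2\sigma w$. From now on $L$ is large, in a way that depends only on the model. In particular, $H\le(C_0+1)L$.

At each state put
\[
M=\int h\,d\mu,\qquad \Lambda_k=\int_{\Om_k}h\,d\lm,\qquad B_j=\sum_{k\ne j}\Lambda_k .
\]
For $n<H$ also put
\begin{equation}\label{W}
W=\min_T\Big\{\int A_T\,h\,d\mu+\int R_T\,h\,d\lm\Big\},
\end{equation}
where $T$ ranges over tests applied to fresh observations, with $\tau\le N\le H-n$. Put $W=\infty$ for $n=H$. Thus $B_j$ is the cost of accepting $\Hy_j$ and $W$ is the cost of continuing.

By finite-horizon backward induction \cite{ABG,Novikov}, the minimum in (\ref{W}) is attained. Moreover, a test minimizes $\La$ over $\Te_H$ if and only if, almost surely, it takes an action of least cost at every state it reaches. We call such an action \emph{optimal} at that state.

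\subsection{Preliminary Results}

The first lemma is a truncation bound of the type used by Schwarz \cite{Schwarz}.

\begin{lemma}\label{hor}
Assume (\ref{thick}). At a state with $n=H$, let $\varTheta_j$ be a hypothesis set nearest to $\widehat\se$. Then $h(\om)\le e^{-3L}M$ for all $\om\in\Om_k$, $k\ne j$.
\end{lemma}

\begin{proof}
Let $\se\in\varTheta_k$. Then $|\se-\widehat\se|\ge w/2$, and by symmetry we may suppose $\se>\widehat\se$, so that $p'(\widehat\se)\le0$. Let $J=[\widehat\se,\widehat\se+\vep]$. Since $\vep\le w/4$, (\ref{curv}) gives $p\ge p(\se)+\kappa Hw^2/32$ on $J$. By Lemma \ref{grid}, (\ref{thick}) and (\ref{eps}),
\[
\ln M\ge p(\se)+\kappa Hw^2/32-C_1\vep H-\vep L\ge p(\se)+3L.\qedhere
\]
\end{proof}

We record two consequences. First, let $T_0$ be the test that observes until time $H$ and accepts a hypothesis nearest to $\widehat\se$. Let $\mu_0$ be the uniform probability measure on $\Theta\times G$. It satisfies (\ref{thick}) for large $L$, and for $\mu=\mu_0$ the function $M$ is a probability density of the sample. Integrating the inequality of Lemma \ref{hor} gives
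\begin{equation}\label{T0}
R_{T_0}\le e^{-3L}\quad\text{on }\Om_*.
\end{equation}

Second, assume (\ref{thick}) and (\ref{bal}), as we do in the rest of this appendix. At time $H$ we have $\min_jB_j\le e^{-L}M<\tau M$, while one more observation would cost $\tau M$. Hence a test that can run beyond $H$ is strictly improved by truncation, and the minimizers of $\La$ over all tests are exactly its minimizers over $\Te_H$. Also, by observing until time $H$ we see that at every state with $n\le H$,
\begin{equation}\label{cheap}
\min\{W,B_0,\ldots,B_{m-1}\}\le(H+1)M\le2(H+1)e^{p(\widehat\se)} .
\end{equation}

\begin{lemma}\label{slope}
Suppose that accepting $\Hy_j$ is optimal at a state with $n\le H$. Then
\begin{align}
p'&\le-\sigma L\quad\text{on }[\se_{j+1}''-d,\ \se_+], &&\text{if }j<m-1,\label{right}\\
p'&\ge\sigma L\quad\text{on }[\se_-,\ \se_j'+d], &&\text{if }j>0.\label{left}
\end{align}
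\end{lemma}

\begin{proof}
We prove (\ref{right}); the other statement is symmetric. Let $b=\se_{j+1}''$. Since $\vep<w$, the only hypothesis set that meets $[b-\vep,b+\vep]$ is $\varTheta_{j+1}$. Let $\vse$ minimize $p$ on $[b,b+\vep]\cap\varTheta_{j+1}$. Lemma \ref{grid} and (\ref{bal}) give
\begin{equation}\label{Llow}
\ln\Lambda_{j+1}\ge(1-C_2\vep)L+p(\vse).
\end{equation}
As $\Lambda_{j+1}\le B_j$, it follows from (\ref{cheap}) that
\[
p(\widehat\se)-p(\vse)\ge3L/4-\ln(2H+2)\ge L/2 .
\]
By concavity, $|p'(\vse)|\ge L/(2D)=2\sigma L$.

Suppose that $p'(\vse)\ge2\sigma L$. Then $p\le p(\vse)-2\sigma wL$ on $\varTheta_j$. By (\ref{bal}), (\ref{eps}) and (\ref{Llow}),
\[
\ln\Lambda_j\le(1+\vep-2\sigma w)L+p(\vse)<\ln\Lambda_{j+1}.
\]
This means $B_{j+1}<B_j$, contrary to optimality. Hence $p'(\vse)\le-2\sigma L$. For $\se\ge b-d$, (\ref{curv}) and the choice of $d$ now give
$p'(\se)\le-2\sigma L+2dH/\kappa\le-\sigma L$.
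\end{proof}

\begin{lemma}\label{interval}
Fix $n\le H$ and $y$. If accepting $\Hy_j$ is optimal at $s_1$ and at $s_2>s_1$, then it is the only optimal action at every $s\in(s_1,s_2)$.
\end{lemma}

\begin{proof}
The ratio $\Lambda_k/\Lambda_j$ is strictly increasing in $s$ for $k>j$, and strictly decreasing for $k<j$. It is at most $1$ at $s_1$ and at $s_2$. Hence $B_j<B_k$ on $(s_1,s_2)$ for all $k\ne j$. It remains to show that $B_j<W$ there when $n<H$.

Fix a test $T$ as in (\ref{W}), and consider its gain over immediate acceptance,
\[
\Gamma(s)=\sum_{k\ne j}\int_{\Om_k}(1-R_T)\,h\,d\lm-\int_{\Om_j}R_T\,h\,d\lm-\int A_T\,h\,d\mu .
\]
Only $h$ depends on $s$. By assumption $\Gamma(s_1)\le0$ and $\Gamma(s_2)\le0$. Since the minimum in (\ref{W}) is attained, it suffices to prove that $\Gamma<0$ on $(s_1,s_2)$.

Let $a=\se_j'$ and $b=\se_{j+1}''$, with the conventions $a=\se_--w$ if $j=0$ and $b=\se_++w$ if $j=m-1$. The polynomial $Q(\se)=(\se-a)(\se-b)$ is negative on $\varTheta_j$ and nonnegative on every other $\varTheta_k$. Applying $Q(d/ds)$ multiplies $h$ by $Q(\se)$. The two terms involving $\lm$ therefore make nonnegative contributions to $Q(d/ds)\Gamma$. Since $\tau\le A_T\le H$, we obtain
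\begin{equation}\label{op}
Q(d/ds)\,\Gamma\ge P-P_a-P_b,
\end{equation}
where
\[
P=\tau\int_{a<\se<b}|Q|\,h\,d\mu,\qquad
P_a=H\int_{\se<a}Q\,h\,d\mu,\qquad
P_b=H\int_{\se>b}Q\,h\,d\mu .
\]
By (\ref{thick}), $P>0$.

We claim that $P>2P_b$ on $[s_1,s_2]$. If $j=m-1$, then $P_b=0$. Otherwise (\ref{right}) holds at $s_2$, and so it holds for all $s\le s_2$, because $p'$ increases with $s$. In particular $p\le p(b)$ to the right of $b$. As $Q\le4D^2$ on $\Theta$, this gives
\[
P_b\le8D^2He^{p(b)}.
\]
On $J=[b-d,\,b-d+\vep]$ we have $|Q|\ge wd/2$ and, by (\ref{right}), $p\ge p(b)+\sigma dL/2$. Lemma \ref{grid}, (\ref{thick}), the bound $\tau\ge e^{-\vep L}$ and (\ref{eps}) give
\[
P\ge\frac{wd}2\exp\{p(b)+\sigma dL/2-(C_2+1)\vep L\}\ge\frac{wd}2\,e^{\sigma dL/4}\,e^{p(b)} .
\]
Since $H$ is linear in $L$, the claim follows. In the same way, (\ref{left}) at $s_1$ gives $P>2P_a$. Thus the left side of (\ref{op}) is positive throughout $[s_1,s_2]$.

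Put $g(s)=e^{-as}\Gamma(s)$. We have shown that $g''+(a-b)g'>0$ on $[s_1,s_2]$, so $g$ has no interior maximum. Since $g\le0$ at both ends, $g<0$ on $(s_1,s_2)$.
\end{proof}

\subsection{Construction of the Thresholds}

Fix $n\le H$ and $y$, and let $\Ac_j$ be the set of $s$ at which accepting $\Hy_j$ is optimal. By the strict monotonicity of $\Lambda_k/\Lambda_j$, if $j<k$ then no point of $\Ac_j$ exceeds a point of $\Ac_k$.

As $s\to-\infty$, both $B_0/M$ and $B_0/\Lambda_0$ tend to zero, because $\mu$ and $\lm$ have mass where $\se<\se_1''$. Since $W\ge\tau M$ and $B_k\ge\Lambda_0$ for $k>0$, the set $\Ac_0$ contains a lower half-line. Likewise $\Ac_{m-1}$ contains an upper half-line. Therefore
\[
l_{i,n}=\sup\bigcup_{k<i}\Ac_k,\qquad u_{i,n}=\inf\bigcup_{k\ge i}\Ac_k
\]
are finite and satisfy $l_{i,n}\le u_{i,n}$. They are measurable in $y$, because $W$ is upper semicontinuous and so each set $\{(s,y):s\in\Ac_j\}$ is closed.

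A minimizer of $\La$ accepts $\Hy_j$ only when $S_n\in\Ac_j$, and then the weak inequalities of Section \ref{secdef} hold. Conversely, suppose that they hold strictly. Then $S_n$ lies strictly above a point of some $\Ac_k$ with $k\ge j$, and strictly below a point of some $\Ac_{k'}$ with $k'\le j$. The ordering of the sets forces $k=k'=j$. By Lemma \ref{interval}, the minimizer must accept $\Hy_j$. This proves Theorem \ref{str}.

\section{Proof of Theorem \ref{exact}}\label{appexact}

In this appendix and the next, $L=\ln(1/\de)$. We first take $\ga\le\vep/4$ sufficiently small, and then take $L$ sufficiently large.

\subsection{Existence and Duality}\label{dual}

The facts in this paragraph hold for any $r$ and $\tau$. Represent a test in $\Te_H$ by the conditional probabilities, given the observations, of stopping at time $n$ and accepting $\Hy_j$. These are finitely many nonnegative functions with sum $1$, each depending only on the observations up to its time $n$. Thus $\Te_H$ is convex and weak$^*$ compact. The values $A_T(\om)$ and $R_T(\om)$ are continuous in $\om$. They are affine and weak$^*$ continuous in $T$, and so are their integrals against finite measures.

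We use the Lagrange multiplier theorem in the following form \cite[Section 8.3, Theorem 1]{Luen}. Suppose that a convex function is minimized over a convex set, subject to the nonpositivity of an affine map into the continuous functions on a compact metric space. Suppose that the infimum is finite, and that at some point the constraint holds strictly everywhere. Then there is a finite positive measure such that adding the integral of the constraint to the objective gives an unconstrained problem with the same infimum. Every constrained minimizer is an unconstrained minimizer, and at it the added integral is zero.

Now let $r=0$ and $\tau=1$. By (\ref{small}) and (\ref{T0}),
\begin{equation}\label{slater}
R_{T_0}\le\Delta-\de^{1+\ga}/2 .
\end{equation}
Let $T^*$ minimize $\int A_T\,d\mu$ over $\Te\cap\Te_H$. By the multiplier theorem there is a measure $\lm$ on $\Om_*$ such that $T^*$ minimizes $\La$ over $\Te_H$ and $\int(R_{T^*}-\Delta)\,d\lm=0$. Comparison with $T_0$ gives
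\[
0\le\La(T^*)-\int\Delta\,d\lm\le H-\lm(\Om_*)\,\de^{1+\ga}/2,
\]
and hence
\begin{equation}\label{mass}
\lm(\Om_*)\le e^{(1+2\ga)L}.
\end{equation}
The measure $\mu$ satisfies (\ref{thick}). To apply Theorem \ref{str}, we still need the lower bound in (\ref{bal}).

\subsection{The Multiplier Is Large Near Every Edge}

\begin{lemma}\label{edge}
For every edge $\xi$ we have $\lm([\xi-\vep,\xi+\vep])\ge e^{(1-\vep)L}$.
\end{lemma}

\begin{proof}
By symmetry, let $\xi=\se_i''$. Choose $\se^*\in(\se_i',\se_i'')$ with $K(\se^*,\se_i')=K(\se^*,\se_i'')$, and call this common value $K^*$. Then $K^*\ge\kappa w^2/8$. Let
\[
F=\Om_*\setminus\big(\varTheta_{i-1}\cup[\xi,\xi+\vep]\big).
\]
The set $F$ is bounded away from $[\se_i',\se_i'']$. So there is $\zeta\in(0,\vep/4]$, depending only on the model, such that $K(\se^*,\se)\ge(1+3\zeta)K^*$ for $\se\in F$.

Choose a closed interval $I\subset(\se_i',\se_i'')$ centered at $\se^*$, so short that
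\[
\Big|\frac{K(\vse,\se)}{K(\se^*,\se)}-1\Big|\le\frac\zeta2\qquad\text{for }\vse\in I,\ \se\in\Om_*.
\]
Let $I'$ be the middle half of $I$. We require that $\ga\le\zeta/4$ and that $\ga$ be at most the length of $I'$. Put
\[
n_1=\lfloor(1-\zeta)L/K^*\rfloor<H,\qquad E=\{S_{n_1}/n_1\in\psi'(I)\}.
\]
Chernoff's inequality gives $\Pr\{E\mid\se\}\le\exp\{-n_1\min_{\vse\in I}K(\vse,\se)\}$ for $\se\in\Om_*$. Since $\zeta<1/16$, we have $(1-\zeta)(1-\zeta/2)(1+3\zeta)>1+\zeta$. Thus, for large $L$,
\begin{equation}\label{cher}
\Pr\{E\mid\se\}\le e^{-(1-2\zeta)L}\ \text{ on }\Om_*,\qquad
\Pr\{E\mid\se\}\le e^{-(1+\zeta)L}\ \text{ on }F.
\end{equation}

We next use the change of measure familiar from lower bounds on sample numbers \cite{Hoeffding}. Let $N$ be the stopping time of $T^*$. The event $\{N\le n_1\}$ is the union of the events $\{N\le n_1,\ \text{Reject }\Hy_{i-1}\}$ and $\{N\le n_1,\ \text{Reject }\Hy_i\}$. These have probability at most $e^{-L}$ under $\se_i'$ and $\se_i''$ respectively. Under $\vse\in I'$, the log probability ratio at time $n_1$ of $\vse$ against either edge has mean at most $(1-\zeta/2)L$ and variance $O(L)$. By Chebyshev's inequality it exceeds $(1-\zeta/4)L$ with probability $O(1/L)$. Hence
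\[
\Pr\{N\le n_1\mid\vse\}\le2e^{-\zeta L/4}+O(1/L)
\]
uniformly on $I'$. Also $\Pr\{E\mid\vse\}=1-O(1/L)$ uniformly on $I'$. So $\Pr\{E,\ N>n_1\mid\vse\}\ge1/2$ for $\vse\in I'$.

Modify $T^*$ by stopping at time $n_1$ and accepting $\Hy_{i-1}$ on the event $\{E,\ N>n_1\}$. This lowers $\int A_T\,d\mu$ by at least $\mu(I')/2\ge e^{-\ga L}/2$. It does not raise the risk on $\varTheta_{i-1}$, and elsewhere it raises the risk by at most $\Pr\{E\mid\se\}$. Since $\La$ cannot decrease, (\ref{mass}) and (\ref{cher}) imply
\[
\tfrac12e^{-\ga L}\le e^{-(1-2\zeta)L}\,\lm([\xi,\xi+\vep])+e^{(2\ga-\zeta)L}.
\]
The last term is at most $e^{-2\ga L}$. Therefore, for large $L$,
\[
\lm([\xi,\xi+\vep])\ge\tfrac14e^{(1-2\zeta-\ga)L}\ge e^{(1-\vep)L}.\qedhere
\]
\end{proof}

\subsection{Proof of Statements (I)--(IV)}

The pair $\mu,\lm$ satisfies (\ref{thick}) and (\ref{bal}). By Theorem \ref{str}, $T^*$ minimizes $\La$ over all tests, truncated or not. For any $T\in\Te$,
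\begin{equation}\label{chain}
\int A_T\,d\mu\ \ge\ \La(T)-\int\Delta\,d\lm\ \ge\ \La(T^*)-\int\Delta\,d\lm\ =\ \int A_{T^*}\,d\mu .
\end{equation}
Thus $T^*$ is a minimizer over $\Te$. If $T$ is any minimizer, equality holds throughout. So $T$ minimizes $\La$, which gives (I), and $R_T=\Delta$ holds $\lm$-almost everywhere.

The probability that $T$ accepts $\Hy_j$ is an integral of $h(\se)$ over states at which this action is optimal. The integrating measure does not depend on $\se$, and it is nonzero because $\de_j<1$. By Lemma \ref{slope}, each integrand increases on $[\se_-,\se_j']$ if $j>0$, and decreases on $[\se_{j+1}'',\se_+]$ if $j<m-1$. Summing over the relevant decisions gives (III). This is the argument used for the CSPRT in \cite{Chen}.

At the same states, for $\se\in\varTheta_i$ with $i\ne j$, Lemma \ref{slope} and (\ref{curv}) give
\[
h''=h\,\{(p')^2+p''\}\ge h\,(\sigma^2L^2-H/\kappa)>0 .
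\]
Thus $R_T$ is strictly convex on each $\varTheta_i$. It is also strictly increasing on $\varTheta_0$ and strictly decreasing on $\varTheta_{m-1}$. Hence $R_T<\Delta$ except at the edges, and so $\lm$ is carried by the edges. Distinct edges are more than $\vep$ apart, so by Lemma \ref{edge} each edge has positive mass. It follows that $R_T=\Delta$ at every edge. The inequalities (\ref{chain}) remain valid for any test that satisfies (\ref{req}) at the edges. This proves (II).

Finally, all minimizers minimize the same function $\La$, so they share the thresholds constructed in Appendix \ref{appstr}. If $X_1$ has no atoms, then neither does $S_n$, and ties have probability zero. This proves (IV).

\section{Proof of Theorems \ref{dom} and \ref{cont}}\label{appdom}

We first replace $T$ by a test $T_1\in\Te_H$.

In discrete time, let $\tau=1$. Let $T_1$ follow $T$ if $T$ stops by time $H$, and otherwise take the decision of $T_0$ at time $H$.

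In continuous time, let $1/\tau=\lceil2\de^{-\ga}\rceil$, so that $\tau\ge e^{-\vep L}$ for large $L$. Postpone the decision of $T$ to the next multiple of $\tau$, and then truncate in the same way. Given the values of the process at the multiples of $\tau$, the intervening pieces of the path are independent bridges whose laws do not depend on $\se$. They can be simulated one after another, so $T_1$ can be carried out as a randomized test based on those values alone.

In both cases, by (\ref{T0}),
\begin{equation}\label{T1}
A_{T_1}\le A_T+\de^\ga/2,\qquad R_{T_1}\le\Delta+\de^3 .
\end{equation}

We now look for a test that dominates $T_1$ as nearly as possible. Two small penalties will force the multipliers to satisfy (\ref{thick}) and (\ref{bal}). Let $\mu_0$ be the uniform probability measure on $\Theta\times G$, and let $\lm_0$ be the uniform probability measure on the finite set $\{\text{edges}\}\times G$. Over $U\in\Te_H$ and $x\in\R$, minimize
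\begin{equation}\label{prog}
x+\de^{2\ga}\int A_U\,d\mu_0+\de^{2\ga-1}\int R_U\,d\lm_0
\end{equation}
subject to
\[
A_U-A_{T_1}\le x\ \text{ on }\Om,\qquad R_U\le\Delta\ \text{ on }\Om_*.
\]
The constraints imply $x\ge-H$. By the compactness noted in Appendix \ref{dual}, a minimizer $(T',x')$ exists. The minimum value $v$ satisfies $v\ge x'\ge-H$.

Inequality (\ref{slater}) holds here too, so the constraints hold strictly at $(T_0,H)$. The multiplier theorem gives measures $\mu_1$ on $\Om$ and $\lm_1$ on $\Om_*$. Since $x$ is unrestricted, $\mu_1(\Om)=1$. Put
\[
\mu=\mu_1+\de^{2\ga}\mu_0,\qquad\lm=\lm_1+\de^{2\ga-1}\lm_0 .
\]
Then $T'$ minimizes the corresponding function $\La$ over $\Te_H$. Moreover, for every $U\in\Te_H$,
\begin{equation}\label{val}
v\le\int(A_U-A_{T_1})\,d\mu_1+\int(R_U-\Delta)\,d\lm_1
+\de^{2\ga}\!\int A_U\,d\mu_0+\de^{2\ga-1}\!\int R_U\,d\lm_0 .
\end{equation}

Taking $U=T_0$ in (\ref{val}) gives $-H\le2H+1-\lm_1(\Om_*)\de^{1+\ga}/2$, and so
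\[
\lm_1(\Om_*)\le8H\de^{-1-\ga}.
\]
The upper bounds in (\ref{thick}) and (\ref{bal}) follow. The lower bounds hold for large $L$ because of the terms in $\mu_0$ and $\lm_0$, since $2\ga\le\vep/2$. By Theorem \ref{str}, in the form proved in Appendix \ref{appstr}, $T'$ is consecutive. It satisfies (\ref{req}) by construction.

Finally, take $U=T_1$ in (\ref{val}) and use (\ref{T1}). For large $L$,
\[
x'\le v\le8H\de^{2-\ga}+(H+2)\de^{2\ga}\le\de^\ga/2 .
\]
Therefore $A_{T'}\le A_{T_1}+\de^\ga/2\le A_T+\de^\ga$ on $\Om$. None of the conditions imposed on $L$ depends on $T$, so both theorems are proved.

\section{Proof of Theorem \ref{neg}}\label{appneg}

Let $L=\ln(1/\de)\to\infty$ with $\rho$ fixed.

\subsection{The Upper Bound}

Fix a closed interval $I\subset(\se_2',\se_2'')$ with $\se^*$ in its interior. Let $K_I>0$ be the minimum of $K(\vse,\se)$ over $\vse\in I$ and $\se\in\Om_*$. Take $n_1=\lceil(L+\ln2)/K_I\rceil$ observations, and accept $\Hy_0$ if $S_{n_1}/n_1\in\psi'(I)$. Otherwise apply the test $T_0$, with $\rho L$ in place of $L$, to fresh observations.

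The first stage makes no error under $\Hy_0$. Under any other hypothesis it errs with probability at most $\de/2$, by Chernoff's inequality. The second stage errs with probability at most $\de^{3\rho}$, by (\ref{T0}). So the test belongs to $\Te$. Under $\se^*$ the second stage is reached with probability tending to zero, and the expected sample number is $n_1+o(L)$.

\subsection{The Lower Bound}

Consider any sequence of consecutive tests in $\Te$ with $\de\to0$. Put $\vse=\se_2'\in\varTheta_1$ and
\[
n_2=\Big\lfloor\frac{\rho L}{2K(\se^*,\se_1')}\Big\rfloor .
\]
Note that $K(\vse,\se_1')\le K(\se^*,\se_1')$. Thus, under either of $\se^*$ and $\vse$, the log probability ratio at time $n_2$ of the true value against $\se_1'$ is at most $3\rho L/4$ with probability tending to one. Under $\se_1'$, the hypothesis $\Hy_0$ is rejected with probability at most $e^{-\rho L}$. A change of measure gives
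\begin{equation}\label{norej}
\Pr\{N\le n_2,\ \text{Reject }\Hy_0\mid\se\}\to0\qquad\text{for }\se\in\{\se^*,\vse\}.
\end{equation}
Under $\vse$, acceptance of $\Hy_0$ has probability at most $\de$. Hence $\Pr\{N\le n_2\mid\vse\}\to0$.

Let $l_n=\min_il_{i,n}$. A consecutive test has stopped by time $n$ if $S_n<l_n$, and so
\[
\Pr\{S_n<l_n\text{ for some }n\le n_2\mid\vse\}\to0 .
\]
The family is stochastically increasing and $\se^*>\vse$. We can therefore couple the observations in i.i.d.\ pairs so that each observation under $\se^*$ is at least its counterpart under $\vse$, with equality having probability $q<1$. Outside an event of probability $q^k$, the sum under $\se^*$ is strictly the larger one at all times $n\ge k$. Acceptance of $\Hy_0$ at time $n$ requires $S_n\le l_n$. Thus, for each fixed $k$,
\[
\Pr\{k\le N\le n_2,\ \text{Accept }\Hy_0\mid\se^*\}\le q^k+o(1).
\]
Also $\Pr\{N<k\mid\se^*\}\to0$, because the same is true under $\vse$ and the two laws of the first $k$ observations are equivalent. Letting $k\to\infty$ and using (\ref{norej}), we obtain $\Pr\{N\le n_2\mid\se^*\}\to0$. The expected sample number at $\se^*$ is therefore at least $(1-o(1))n_2$, which proves the theorem.

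\end{document}
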